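# A short proof of the level of a test for principal component regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the level theorem for a generalized likelihood ratio test of the significance of principal component regression. The design is Gaussian, its covariance has a fixed number $r$ of spikes above a constant eigenvalue, and $p/n\to\infty$. Under the null hypothesis we enclose the statistic between two explicit functions of chi-square variables. This shows that the asymptotic level is at most the nominal one when $r=0$ or $p=o(n^2)$, without the earlier conditions on the sizes of the regression coefficients and of the spikes. We also treat the power under a Gaussian prior when the leading spike is of larger order than $\sqrt p$. The earlier power theorem is false as printed, and we determine exactly when, under its hypotheses, its conclusion holds.

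*Keywords:* principal component regression, spiked covariance, high dimension, chi-square bound

## 1. Introduction

Let the columns of the $p\times n$ matrix $X$ be independent $N_p(\mu_X,\Sigma_X)$ vectors, with $n<p$, and let

$$y=\beta_0\mathbf 1_n+X^T\beta+\epsilon, \tag{1}$$

where $\epsilon\sim N(0,\sigma^2I_n)$ is independent of $X$. Write $\Sigma_X=P\,\mathrm{diag}(\lambda_1,\dots,\lambda_p)P^T$ with $P$ orthogonal and

$$\lambda_1\ge\dots\ge\lambda_r>\lambda_{r+1}=\dots=\lambda_p=\lambda>0. \tag{2}$$

The first $r$ columns of $P$ form the matrix $P_1$ of principal directions, and $r=0$ is allowed. The hypothesis to be tested says that principal components are of no use for predicting $y$:

$$H:\quad r=0,\quad\text{or}\quad r\ge1\ \text{and}\ P_1^T\beta=0. \tag{3}$$

[1] derived a test of $H$ from the generalized likelihood ratio method of [2]; see [3] for a related test in analysis of variance. The main result of [1], its Theorems 1 and 2, is that the test keeps its level under the two parts of $H$. The proof expands the statistic into six terms and estimates them separately, once for each part. It uses two randomizations of $\beta$, the independence of the factors in a Gaussian singular value decomposition, the Bai–Yin law, and an estimate for sample eigenspaces that is quoted without proof. We know of no other proof.

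In this paper we prove both theorems by one argument that needs none of these tools. We write the statistic as a constrained minimum of a sum of squares. Deleting one square gives a lower bound. Adding the square that belongs to the noise, and minimizing only over vectors orthogonal to the principal component scores, gives an upper bound. Both bounds have explicit distributions, free of $\beta$ and of the spike sizes. The whole proof is Sections 4.1 and 4.2.

We also treat the two remaining theorems of [1], on the power and on the estimation of $\lambda$. Two statements of [1] need correction. Its level inequality must be read asymptotically (Remark 1). Its power theorem fails in part of its stated range (Remark 3), and we prove it in every case where it is true.

The ingredients have precedents. Our only lemma is the classical fact behind Hotelling's $T^2$ (see [4] and [5, Theorem 3.2.12]), which [1] applies to the ratio of two of its six terms. The interchangeability of Gaussian noise and unobserved Gaussian predictors is used for minimum-norm regression in [6] and [7]. Separating the leading directions from the rest is standard in that subject [8]. Our proof for the estimator of $\lambda$ follows [1].

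## 2. The Test

Put $m=n-1$, and let the columns of $W$ be an orthonormal basis of $\mathbf 1_n^\perp$. Set $\tilde X=XW$, $\tilde y=W^Ty$, $\tilde\epsilon=W^T\epsilon$ and $G=\tilde X^T\tilde X$. Then $\tilde y=\tilde X^T\beta+\tilde\epsilon$, the $m$ columns of $\tilde X$ are independent $N(0,\Sigma_X)$ vectors, and $\tilde\epsilon\sim N(0,\sigma^2I_m)$ is independent of them. The statistic of [1] is

$$T=\frac{\tilde y^T\tilde y}{\tilde y^TG^{-1}\tilde y}.$$

Fix $\alpha\in(0,1)$ and let $\Phi$ be the standard normal distribution function. The test rejects $H$ when $T\ge\lambda c$, where

$$c=p+\Phi^{-1}(1-\alpha)\sqrt{2p}.$$

The Cauchy–Schwarz inequality gives $(\eta^Tv)^2\le(\eta^TG^{-1}\eta)(v^TGv)$, with equality when $v$ is a multiple of $G^{-1}\eta$. Hence, for any nonzero multiple $\eta$ of $\tilde y$,

$$T=\|\eta\|^2\min_{\eta^Tv=1}v^TGv. \tag{4}$$

## 3. Main Results

**Assumption 1.** *Model (1)–(2) holds with $r<m$. The numbers $r\ge0$, $\lambda>0$ and $\sigma^2>0$ are fixed, while $n\to\infty$ and $p/n\to\infty$.*

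The vector $\beta$ and the spikes may vary with $n$ in any way. We use the convention $\chi^2_0=0$.

**Theorem 1.** *Let Assumption 1 and $H$ hold.*

*(i) For each $n$ there are a variable $L\sim\chi^2_{p-m}$ and mutually independent variables $A\sim\chi^2_r$, $B\sim\chi^2_{m-r}$, $C\sim\chi^2_{p-m+1}$ such that, almost surely,*

$$L\le \frac T\lambda\le\Big(1+\frac AB\Big)(B+C). \tag{5}$$

*If $\beta=0$, the factor $B+C$ can be replaced by $C$.*

*(ii) $T/(\lambda p)\xrightarrow{P}1$.*

*(iii) If $r=0$ or $p=o(n^2)$, then*

$$\limsup_{n\to\infty}\ \Pr\Big(\frac{T-\lambda p}{\lambda\sqrt{2p}}\ge\Phi^{-1}(1-\alpha)\Big)\le\alpha. \tag{6}$$

Parts (ii) and (iii) are Theorems 1 and 2 of [1] with fewer hypotheses. We do not require that $\|\beta\|^2$ or $\|\beta\|^{-2}$ be $o(n/p)$, that $\lambda_1\asymp\lambda_r$, or that $\lambda_r/\sqrt p\to\infty$.

**Remark 1.** In [1], inequality (6) is printed without the limit superior, although it is derived from the central limit theorem. The limit cannot be omitted. For $r=0$ and fixed $n,p$, the law of $T/\lambda$ tends to $\chi^2_p$ as $\|\beta\|\to\infty$ (see Section 4.2). With $z=\Phi^{-1}(1-\alpha)$, the one-term Edgeworth expansion [9, Chapter XVI] gives

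$$\Pr(\chi^2_p\ge c)=\alpha+\frac{\sqrt2}{3\sqrt p}(z^2-1)\Phi'(z)+o(p^{-1/2}).$$

So if $z>1$ and $\|\beta\|$ grows fast enough, as [1] permits, the rejection probability exceeds $\alpha$ for all large $n$.

**Remark 2.** When $r=0$, (5) shows that $T/\lambda$ is stochastically at most $\chi^2_{p+1}$. The upper $\alpha$ quantile of $\chi^2_{p+1}$ therefore gives level at most $\alpha$ for every $\beta$ and all $2\le n<p$.

For the power we use the prior of [1].

**Assumption 2.** *We have $r\ge1$ and $\lambda_1/\sqrt p\to\infty$. The vector $\beta$ is $N(0,\sigma_\beta^2I_p)$ and independent of $(X,\epsilon)$, where $\sigma_\beta^2>0$ may depend on $n$.*

Let $S=\sum_{i=1}^r\lambda_i\xi_i^2$ with independent standard normal $\xi_i$, and put

$$\Delta=\frac{p\lambda_1\sigma_\beta^2}{n+\sqrt p}.$$

**Theorem 2.** *Let Assumptions 1 and 2 hold.*

*(i) If $\Delta\to\infty$, then $\Pr(T\ge\lambda c)\to1$.*

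*(ii) If $p=o(n^2)$, then $\Pr(T\ge\lambda c)=\Pr(p\sigma_\beta^2S\ge n\sigma^2)+o(1)$.*

Theorem 3 of [1] asserts that the condition

$$\Big(\frac{np^2}{(p+\lambda_1)^2}+\frac{p^{3/2}}{p+\lambda_1}\Big)\sigma_\beta^2\to\infty \tag{7}$$

implies

$$\Pr(T\ge\lambda c)=E\,\Phi\Big(-\Phi^{-1}(1-\alpha)+\frac S{\lambda\sqrt{2p}}\Big)+o(1). \tag{8}$$

Its hypotheses include $\lambda_1/\sqrt p\to\infty$, so the right side of (8) tends to 1.

**Corollary 1.** *Let Assumptions 1 and 2 and condition (7) hold. Then (8) holds if and only if $\Delta\to\infty$. In particular, it holds when $n^2=O(p\lambda_1)$.*

**Remark 3.** Take $r=1$, $p=\lfloor n^{9/8}\rfloor$, $\lambda_1=n^{5/8}$ and $\sigma_\beta^2=n^{-7/8}$. All hypotheses of [1, Theorem 3] hold, but $p\lambda_1\sigma_\beta^2/n\to0$. By Theorem 2(ii) the power tends to 0, whereas (8) says that it tends to 1.

The gap in [1] is the passage from its (87) to its (88). The error term $(p+\lambda_1)/(\sigma_\beta^2p^{3/2})$ must vanish, and (7) does not force this. When it does vanish, $\sigma_\beta^2\sqrt p\to\infty$ and hence $\Delta\to\infty$, so Theorem 2(i) applies.

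Finally, let $\ell_i(\cdot)$ denote the $i$th largest eigenvalue. For a fixed integer $k\ge r$, the estimator of $\lambda$ in [1] is

$$\hat\lambda=\frac1{(p-k)m}\sum_{i=k+1}^m\ell_i(G).$$

The next result contains Theorem 4 of [1], with its power statement corrected as above.

**Theorem 3.** *Under Assumption 1, $\hat\lambda=\lambda+O_P(1/n)$. If also $p=o(n^2)$, then Theorem 1(ii)–(iii), Theorem 2 and Corollary 1 remain true with $\hat\lambda$ in place of $\lambda$.*

## 4. Appendix

Replacing $(X,\beta)$ by $(X/\sqrt\lambda,\sqrt\lambda\,\beta)$, we may take $\lambda=1$. The rows of $P^T\tilde X$ are $\sqrt{\lambda_i}\,z_i^T$, where $z_1,\dots,z_p$ are independent $N(0,I_m)$ vectors. Thus

$$v^TGv=\sum_{i=1}^p\lambda_i(z_i^Tv)^2. \tag{9}$$

### 4.1. Lemma

**Lemma 1.** *Let $Z$ be a $d\times m$ matrix of independent standard normal entries. Let $\Pi$ be the orthogonal projection onto a fixed subspace $\mathcal M\subset\mathbb R^m$ of dimension $q\le d$, and let $\eta$ be fixed with $\Pi\eta\ne0$. Then*

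$$\|\Pi\eta\|^2\min_{v\in\mathcal M,\ \eta^Tv=1}\|Zv\|^2\sim\chi^2_{d-q+1}.$$

*Proof.* Extend $e_1=\Pi\eta/\|\Pi\eta\|$ to an orthonormal basis $e_1,\dots,e_q$ of $\mathcal M$. The admissible vectors are $v=(e_1+w)/\|\Pi\eta\|$ with $w\in\mathrm{span}(e_2,\dots,e_q)$. So the left side is the squared distance from $Ze_1\sim N(0,I_d)$ to $\mathrm{span}(Ze_2,\dots,Ze_q)$. This span is independent of $Ze_1$ and almost surely has dimension $q-1$. $\square$

### 4.2. Level of the test

*Proof of Theorem 1.* Under $H$, the vector $\beta$ lies in the eigenspace of $\lambda$, so we may choose $P$ with $\beta$ along its last column. Then $\tilde y=bz_p+\sigma z_0$, where $b=\|\beta\|$ and $z_0=\tilde\epsilon/\sigma$. Rotate the pair $(z_p,z_0)$ into

$$\eta=\frac{bz_p+\sigma z_0}{\sqrt{b^2+\sigma^2}},\qquad \zeta=\frac{\sigma z_p-bz_0}{\sqrt{b^2+\sigma^2}}.$$

The vectors $z_1,\dots,z_{p-1},\eta,\zeta$ are independent $N(0,I_m)$, and $\eta$ is a multiple of $\tilde y$, so (4) applies.

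For the lower bound, drop the last term of (9) and use $\lambda_i\ge1$:

$$T\ge L:=\|\eta\|^2\min_{\eta^Tv=1}\sum_{i<p}(z_i^Tv)^2.$$

Lemma 1, applied conditionally on $\eta$ with $d=p-1$ and $q=m$, gives $L\sim\chi^2_{p-m}$.

For the upper bound, note that $\eta^Tv=1$ implies

$$(z_p^Tv)^2\le(z_p^Tv)^2+(z_0^Tv)^2=1+(\zeta^Tv)^2. \tag{10}$$

Restrict the minimum in (4) to $\mathcal M=\{z_1,\dots,z_r\}^\perp$, on which the first $r$ terms of (9) vanish. Let $\Pi$ project onto $\mathcal M$, let $Z$ have the $p-r$ rows $z_{r+1}^T,\dots,z_{p-1}^T,\zeta^T$, and set

$$A=\|\eta-\Pi\eta\|^2,\qquad B=\|\Pi\eta\|^2,\qquad C=B\min_{v\in\mathcal M,\ \eta^Tv=1}\|Zv\|^2.$$

Then (4), (9) and (10) give

$$T\le(A+B)\Big(1+\frac CB\Big)=\Big(1+\frac AB\Big)(B+C).$$

Given $\mathcal M$, the variables $A$ and $B$ are independent $\chi^2_r$ and $\chi^2_{m-r}$. Given $(\mathcal M,\eta)$, Lemma 1 with $d=p-r$ and $q=m-r$ gives $C\sim\chi^2_{p-m+1}$. So $A,B,C$ are independent with the stated laws. If $\beta=0$, then $\zeta=z_p$, the term 1 in (10) is not needed, and $T\le(A+B)C/B$. This proves (i).

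Put $Q=B+C\sim\chi^2_{p-r+1}$. By (i),

$$L\le T\le Q+AQ/B. \tag{11}$$

Both $L/p$ and $Q/p$ tend to 1 in probability, and $A/B=O_P(1/n)$. This proves (ii). The term $AQ/B$ is zero if $r=0$, and is $O_P(p/n)=o_P(\sqrt p)$ if $p=o(n^2)$. Since $(Q-p)/\sqrt{2p}$ converges in law to $N(0,1)$, (iii) follows. $\square$

To obtain the limit used in Remark 1, let $r=0$ and $b\to\infty$ with $n,p$ fixed. Then $\eta\to z_p$. At $\eta=z_p$, (4) reads $T=\|\eta\|^2+L$, a sum of independent $\chi^2_m$ and $\chi^2_{p-m}$ variables.

### 4.3. Power of the test

*Proof of Theorem 2.* Write $s=\sigma_\beta^2$. Given $\tilde X$, the response $\tilde y$ is $N(0,sG+\sigma^2I_m)$. Hence $g=(sG+\sigma^2I_m)^{-1/2}\tilde y$ is $N(0,I_m)$ and independent of $\tilde X$. Put $u=g/\|g\|$, $U=u^TGu$ and $V=1/(u^TG^{-1}u)$. Then $T=(sU+\sigma^2)/(s+\sigma^2/V)$, so

$$T\ge c\iff \frac{U-c}{\lambda_1}\ge\frac{\sigma^2}{s\lambda_1}\Big(\frac cV-1\Big). \tag{12}$$

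The variables $\xi_i=z_i^Tu$ are independent standard normal. By (9), $U-c=S+O_P(\sqrt p)$, so the left side of the last inequality is $S/\lambda_1+o_P(1)$. Also $\xi_1^2\le S/\lambda_1\le\sum_{i\le r}\xi_i^2$.

The variable $V$ is the statistic $T$ computed from the response $g$, which is independent of $\tilde X$. Theorem 1(i) with $\beta=0$ therefore gives

$$L\le V\le(1+A/B)\,C, \tag{13}$$

where both $L$ and $C$ are $p-n+O_P(\sqrt p)$.

For (i), we have $c/V-1\le c/L-1=O_P((n+\sqrt p)/p)$. So the right side in (12) is bounded above by a variable that is $O_P(1/\Delta)=o_P(1)$. The rejection probability is at least $\Pr(\xi_1^2\ge o_P(1))$, which tends to 1.

For (ii), (13) and $p=o(n^2)$ give $V=p-n+o_P(n)$, and hence $c/V-1=(n/p)(1+o_P(1))$. Since $S/\lambda_1$ is tight, outside an event of vanishing probability (12) becomes

$$\frac S{\lambda_1}+o_P(1)\ge\frac{n\sigma^2}{ps\lambda_1}.$$

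The variable $S/\lambda_1$ is $\xi_1^2$ plus an independent variable, so its distribution function is uniformly continuous, uniformly in $n$. Dropping the $o_P(1)$ term thus changes the probability by $o(1)$. $\square$

*Proof of Corollary 1.* Statement (8) says that the power tends to 1, so $\Delta\to\infty$ suffices by Theorem 2(i). The bracket in (7) is at most $n+\sqrt p$. Hence the first factor in

$$\Delta=s(n+\sqrt p)\cdot\frac{p\lambda_1}{(n+\sqrt p)^2}$$

tends to infinity. If $n^2=O(p\lambda_1)$, the second factor is bounded away from 0, and $\Delta\to\infty$.

Conversely, suppose that $\Delta\le M$ along a subsequence. There the second factor tends to 0, which forces $p=o(n^2)$. By Theorem 2(ii), the power along the subsequence is at most $\Pr(\chi^2_r\ge\sigma^2/(2M))+o(1)$. So (8) fails. $\square$

### 4.4. Estimation of $\lambda$

*Proof of Theorem 3.* Let $G_0=\sum_{i>r}z_iz_i^T$. The matrix $G-G_0$ is positive semidefinite of rank $r$, so Weyl's inequalities give $\ell_i(G_0)\le\ell_i(G)\le\ell_{i-r}(G_0)$ for $i>r$. Therefore

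$$\operatorname{tr}G_0-k\,\ell_1(G_0)\le(p-k)m\hat\lambda\le\operatorname{tr}G_0. \tag{14}$$

Here $\operatorname{tr}G_0\sim\chi^2_{(p-r)m}$, so $\operatorname{tr}G_0=(p-k)m+O_P(p)$.

To bound $\ell_1(G_0)$, take a $1/2$-net $\mathcal N$ of the unit sphere of $\mathbb R^m$ with at most $5^m$ points. Then $\ell_1(G_0)\le4\max_{v\in\mathcal N}v^TG_0v$, and each $v^TG_0v$ is $\chi^2_{p-r}$. Since $E\exp(\chi^2_{p-r}/4)\le2^{p/2}$,

$$\Pr\big(\ell_1(G_0)>32p\big)\le5^m2^{p/2}e^{-2p}\to0.$$

Now (14) gives $\hat\lambda=1+O_P(1/n)$.

If $p=o(n^2)$, the estimated threshold is $\hat\lambda c=c+O_P(p/n)=c+o_P(\sqrt p)$. Theorem 1(ii)–(iii) then follows from (11) as before. The equivalence (12) holds for random thresholds too, and the proof of Theorem 2 used only $c=p+O_P(\sqrt p)$. So Theorem 2 is unchanged. The right side of (8) still tends to 1, so Corollary 1 is unchanged as well. $\square$
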